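\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\|#1\|}

\title{Tight Bounds on the Entanglement Cost of\\ One-Shot Compression of Random Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-shot visible compression of the random ensembles of Jain, Radhakrishnan, and Sen. These consist of $n$ states in dimension $m$, each completely mixed on a subspace of dimension $m/k$, where $k\ge2$ divides $m$ and $n$. Bab Hadiashar and Nayak showed that for $n$ of order $km^3\log m$, communication and entanglement must add up to $\log m-O(1)$ qubits.

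For all such $k,m,n$ and any fixed error $0<\delta\le 1-3/(2k)$, we determine the trade-off between bits, qubits, and entanglement, up to constants. A protocol needs enough resources to send the label of the state, or the state itself, or a classical description of a vector in $\C^m$. Consequently, the bound $\log m-O(1)$ holds already for $m$ states, which is optimal up to a constant factor. When communication is bounded by a constant, a constant number of states forces $\log m-O(1)$ ebits. With shared randomness and $n/m\to\infty$, we find the least sum of the two costs up to an additive $o(1)$, for fixed $k$ and $\delta$.

For the ensemble of all such states, we also answer a question of Kundu and Lalonde. Any mixed shared state that allows compression with a $c$-bit message and non-trivial error can be distilled into $\log(m/c)-O(1)$ EPR pairs, with a fidelity that is close to one for small error and large $k$. For fixed $k$ and error, the loss of $\log c$ is unavoidable.
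\end{abstract}

\section{Introduction}

\subsection{Visible compression}

In visible compression, Alice and Bob agree on a list $\rho_1,\dots,\rho_n$ of states on $\C^m$. Alice receives a uniformly random label $x$, and Bob has to produce a state $\widetilde\rho_x$ that approximates $\rho_x$. The \emph{error} of their protocol is the average of $\frac12\norm{\rho_x-\widetilde\rho_x}_1$. With classical messages and shared entanglement, the task is also called remote state preparation.

We keep track of three resources. In a \emph{$(c,q,e)$-protocol}, Alice sends $c$ bits and $q$ qubits in total, and the initial shared state is a mixture of pure states of Schmidt rank at most $2^e$. Shared randomness is therefore free. So are classical messages from Bob to Alice.

The ensembles we consider were introduced by Jain, Radhakrishnan, and Sen~\cite{JRS}. Let $k\ge2$ divide $m$ and $n$. Fix mutually orthogonal projections $D_1,\dots,D_k$ of rank $m/k$ on $\C^m$. Given unitary operators $U_1,\dots,U_{n/k}$, put
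\begin{equation}\label{eq-ens}
P_x=U_i^*D_jU_i,\qquad \rho_x=\frac km P_x,\qquad x=(i,j)\in[n/k]\times[k].
\end{equation}
By the \emph{continuous ensemble} we mean the states $\frac kmP$, where $P$ is a uniformly random projection of rank $m/k$.

\subsection{Entanglement cost of compression}

With unlimited entanglement, the ensemble~\eqref{eq-ens} can be compressed to $\frac12\log k+O(\log\log\frac1\delta)$ qubits with error $\delta$~\cite[Proposition~3.4]{BN}. Bab Hadiashar and Nayak~\cite[Theorem~1.1]{BN} proved that the saving has to be paid for in entanglement. For $\epsilon\in(0,1)$ and suitable $U_i$, every one-way protocol with $c=0$ and error $\epsilon/4$ (in our normalization) satisfies
\[
q+e\ \ge\ \log m-3\log\frac1{1-\epsilon}-O(1).
\]
They assume that $k\ge6/(1-\epsilon)$, that $m$ is large, and that $n$ is at least of order $km^3\log m$.

The strongest later result we know is due to Kundu and Lalonde~\cite{KL}. It concerns the continuous ensemble, any non-trivial error, and $o(m)$ bits of classical communication. They show that a pure shared state must then have smooth min-entropy of entanglement $\log m-O(1)$, and they give nearly matching protocols. They remark that their method also yields incompressible ensembles of size polynomial in $m$. Neither work determines how the costs depend on the number of states. Our main result does so, for all three resources at once.

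\begin{theorem}\label{thm-main}
There is a universal constant $C$ such that for every integer $k\ge2$ and all positive multiples $m,n$ of $k$, some ensemble of the form~\eqref{eq-ens} has the following properties for all $0<\delta\le1-\frac3{2k}$.
\begin{itemize}
\item[(i)] The state $\frac1n\sum_x\proj x\otimes\rho_x$ has mutual information and max-information $\log k$.
\item[(ii)] Let $t=\log\frac1{1-\delta}+C$. Every $(c,q,e)$-protocol with error at most $\delta$ satisfies at least one of
\begin{itemize}
\item[(a)] $c+q+\min\{q,e\}\ge\log n-t$;
\item[(b)] $q+e\ge\log m-t$ and $c+2q\ge\log k-t$;
\item[(c)] $c\ge 2^{-t}m$.
\end{itemize}
\item[(iii)] Conversely, if one of (a), (b), (c) holds with $t=-C\log\frac2\delta$, then there is a one-way $(c,q,e)$-protocol with error at most $\delta$.
\end{itemize}
Independent Haar-random $U_i$ give such an ensemble with probability at least $1-\exp(-m)$.
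\end{theorem}

Each alternative corresponds to a standard protocol. In (a), Alice sends the label by superdense coding. In (b), she transfers the state by state splitting and teleportation. In (c), she describes an eigenvector of the state classically. Two special cases are worth stating.

\begin{corollary}\label{cor-main}
The ensembles of Theorem~\ref{thm-main} satisfy the following, with universal implied constants.
\begin{enumerate}
\item Let $0<\delta\le1-\frac3{2k}$. The least value of $q+e$ among protocols with $c=0$ and error at most $\delta$ is within $O(1)$ of $\max\{0,\ \log\min\{m,n\}-\log\frac1{1-\delta}\}$.
\item Let $k=2$. For every integer $b\ge1$ there is an $n=O(2^b)$ such that, for all sufficiently large even $m$, every protocol with $c+2q\le b$ and error at most $1/4$ has $q+e\ge\log m-O(1)$.
\end{enumerate}
\end{corollary}

With $n=m$, the first part gives $q+e\ge\log m-O(1)$ for every $k\ge2$, uniformly over the range of errors in Ref.~\cite{BN}. The term $3\log\frac1{1-\epsilon}$ disappears, and the number of states falls from order $km^3\log m$ to $m$. Since Alice can always send the label, $\Omega(m)$ states are necessary. In the second part, Alice's input has constant length while the entanglement cost grows without bound.

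Away from alternatives (a) and (c), we can identify the additive constant.

\begin{theorem}\label{thm-exact}
Fix $k\ge2$ and $0<\delta<1-1/k$, and let
\[
\alpha=\Big(\sqrt{(1-\delta)(1-1/k)}-\sqrt{\delta/k}\Big)^2 .
\]
The ensembles in Theorem~\ref{thm-main} may be chosen so that the following hold as $m\to\infty$.
\begin{itemize}
\item[(i)] Protocols with error at most $\delta$, $c=o(m)$, and $2^{c+q+\min\{q,e\}}=o(n)$ have $q+e\ge\log(\alpha m)-o(1)$.
\item[(ii)] For each $\alpha'>\alpha$ and all large $m$, some one-way protocol with shared randomness has error at most $\delta$, $c=0$, $q$ independent of $m$ and $n$, and $q+e\le\log(\alpha'm)$.
\end{itemize}
In particular, if $n/m\to\infty$, the least value of $q+e$ with $c=0$ and free shared randomness is $\log(\alpha m)+o(1)$.
\end{theorem}

Here the range of $\delta$ is the whole non-trivial range, as the completely mixed output has error $1-1/k$.

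Bab Hadiashar and Nayak conjectured that bounds like theirs hold for finer measures of entanglement than the Schmidt rank. Kundu and Lalonde confirmed this for pure states and for the entanglement of formation. They asked whether a \emph{mixed} state that is useful for the task must be distillable~\cite[Section~1.3.1]{KL}. It must, but the amount guaranteed is smaller than for pure states. Below, LOCC stands for local operations and two-way classical communication, applied to a single copy.

\begin{theorem}\label{thm-mixed}
Consider the continuous ensemble with rank $\ell<m$, let $k=m/\ell$ (not necessarily an integer), and let $0<\delta<1-1/k$.
\begin{itemize}
\item[(i)] Suppose a one-way protocol with a shared state $\phi$, possibly mixed, and a classical message of $c\ge1$ bits has error at most $\delta$. Then for each $\gamma\in(0,1)$, LOCC can convert $\phi$ into at least $\log\frac mc-8\log\frac1\gamma-O(1)$ EPR pairs with fidelity at least $(\sqrt{1-\delta}-1/\sqrt k)^2-\gamma$.
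\item[(ii)] For each integer $N\ge1$, there is such a protocol with $c=\lceil N\log k+4\log\frac1\delta\rceil$ whose shared state cannot be converted by LOCC into $r$ EPR pairs with fidelity greater than $\sqrt{(1+m/N)2^{-r}}$, for any $r$.
\end{itemize}
\end{theorem}

For fixed $k$ and $\delta$, small fixed $\gamma$, and $c\le m$, the two parts agree up to an additive constant. For example, $O(\sqrt m)$ bits suffice with a mixed state from which only $\frac12\log m+O(1)$ EPR pairs can be distilled. By Ref.~\cite{KL}, no pure state behaves in this way.

\subsection{Implications and related work}

The lower bounds in Refs.~\cite{JRS,BN} take a union bound over a net of decoders, and the size of that net dictates the number of states. We treat the decoder one Kraus operator at a time. This leaves a supremum over $m\times d$ matrices $X$, where $d=2^{q+e}$. A single net for these matrices would still make $n$ grow with $d$. Instead, we expose the random unitary operators along the singular vectors of $X$, in blocks of doubling size. Later blocks need larger nets but carry smaller singular values, and the two effects cancel. The outcome is Lemma~\ref{lem-chain}, whose error term does not depend on $d$.

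That lemma is a matrix version of the upper estimate in Milman's proof of Dvoretzky's theorem~\cite{Mil}. Nets and chaining are standard tools for such estimates. See Adamczak~\cite{Ada} for their use with random unitary operators acting on vectors, and Pisier~\cite{Pis} for related separation properties of random unitary tuples.

The requirement of $\log m$ ebits under $o(m)$ bits of communication goes back, for pure target states, to Bennett, Hayden, Leung, Shor, and Winter~\cite{BHLSW}. Alternatives (b) and (c) are the finite-ensemble counterparts of their result and that of Ref.~\cite{KL}. Abeyesinghe and Hayden~\cite{AH} studied a trade-off between the same three resources for preparing pure bipartite states, in the asymptotic setting. Tests of constant size for unbounded entanglement are known in other models, including tests from quantum expanders with trusted operations~\cite{AHL} and self-tests of measurements~\cite{MPS}. Corollary~\ref{cor-main} shows that compression with constant error already exhibits this phenomenon.

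The protocols behind Theorem~\ref{thm-main}(iii) are known, the main one being state splitting by decoupling~\cite{ADHW,BCR}. The proof of Theorem~\ref{thm-mixed}(i) uses an estimate for Gaussian operator moments from Haagerup and Thorbj{\o}rnsen~\cite{HT} and Buchholz~\cite{Buc}. As in Ref.~\cite{KL}, it runs the protocol on a superposition of inputs.

\paragraph{Organization.} Section~\ref{sec-prelim} collects background and describes the outputs of a protocol. Section~\ref{sec-main} proves the lower bounds. The matching protocols are in Appendix~\ref{sec-app}.

\section{Preliminaries}\label{sec-prelim}

\subsection{Mathematical notation and background}

All Hilbert spaces are finite dimensional, and $\log$ has base two. We write $|M|$ for the dimension of a register $M$. The operator, trace, and Frobenius norms are $\norm\cdot$, $\norm\cdot_1$, and $\norm\cdot_2$, and $\langle X,Y\rangle=\Tr X^*Y$. The fidelity of positive operators is $\rF(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$. We use Uhlmann's theorem, the Fuchs--van de Graaf inequalities, and other standard facts from Ref.~\cite{Wat}. The letter $C$ denotes a universal constant that may change from line to line.

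For $\zeta\in(0,1]$, any subset of a Euclidean ball of radius $r$ in $\mathbb R^p$ contains a $\zeta r$-net of itself with at most $(3/\zeta)^p$ points. The next statement follows from the logarithmic Sobolev inequality of Meckes and Meckes by tensorization and Herbst's argument.

\begin{proposition}[\cite{MM}]\label{prop-conc}
Let $f$ be a real function of independent Haar-random $m\times m$ unitary matrices that is $\kappa$-Lipschitz in the metric $(\sum_i\norm{U_i-U_i'}_2^2)^{1/2}$. Then $\E\exp(\theta(f-\E f))\le\exp(3\theta^2\kappa^2/m)$ for all real $\theta$. Hence $\Pr[f>\E f+u]\le\exp(-mu^2/(12\kappa^2))$ for $u>0$.
\end{proposition}

For a projection $\Pi$ of rank $d$ and a Haar-random $U$, define $\mu(d)=\E\norm{D_1U\Pi}$. This quantity also depends on $m$ and $k$, and it is non-decreasing in $d$.

\begin{proposition}\label{prop-mu}
We have $\mu(d)\le k^{-1/2}+C\sqrt{d/m}$.
\end{proposition}
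\begin{proof}
For a unit vector $v$, the function $\norm{D_1Uv}$ is $1$-Lipschitz and has second moment $1/k$. Its variance is at most $C/m$, so its mean is within $C/\sqrt m$ of $k^{-1/2}$. Let $\Delta$ be the maximum of $|\norm{D_1Uv}-k^{-1/2}|$ over a $\frac14$-net of the unit vectors in the range of $\Pi$. Proposition~\ref{prop-conc} and a union bound give $\E\Delta\le C\sqrt{d/m}$. The norm of the Hermitian operator $\Pi U^*D_1U\Pi-\Pi/k$ is at most twice the largest absolute value of its quadratic form on the net, hence at most $4\Delta k^{-1/2}+2\Delta^2$. So $\norm{D_1U\Pi}\le k^{-1/2}+2\Delta$.
\end{proof}

The following asymptotic result is needed only for Theorem~\ref{thm-exact}.

\begin{proposition}[\cite{Wac,Col,CM}]\label{prop-jacobi}
Fix $k$ and $\beta\in(0,1-1/k)$. Let $P$ be a projection of rank $m/k$ and $\Pi$ a uniformly random projection of rank $\lfloor\beta m\rfloor$. As $m\to\infty$, the empirical spectral distribution of $\Pi P\Pi$ converges weakly in probability to a deterministic law whose support has maximum
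\[
\lambda_+(\beta)=\sin^2\big(\arcsin\sqrt{1/k}+\arcsin\sqrt\beta\big).
\]
Moreover, $\norm{\Pi P\Pi}\to\lambda_+(\beta)$ in probability, so $\mu(\lfloor\beta m\rfloor)^2\to\lambda_+(\beta)$.
\end{proposition}

For Theorem~\ref{thm-mixed} we use a special case of the one-shot decoupling theorem.

\begin{proposition}[{\cite[Theorem~3.3]{DBWR}}]\label{prop-dec}
Let $\omega\ge0$ be an operator on $B_1B_2R$ with $\Tr\omega\le1$ and $\omega\le I\otimes Z^R$. There is a unitary operator on $B_1B_2$ such that the channel $\mathcal T$ which applies it and then measures $B_2$ in the standard basis satisfies
\[
\Big\|\mathcal T(\omega)-\frac I{|B_1B_2|}\otimes\omega^R\Big\|_1\le\sqrt{|B_1|\Tr Z}.
\]
\end{proposition}

\subsection{Quantum communication protocols}

A protocol has finitely many rounds, with message registers fixed in advance. In each round, Alice applies a channel that depends on her input and on Bob's earlier messages, and sends a classical and a quantum register. Bob applies an instrument with finitely many outcomes and sends back the outcome. At the end he applies a channel to produce his output. A one-way protocol consists of a single message from Alice.

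In a $(c,q,e)$-protocol, Alice's classical registers have total dimension at most $2^c$, and her quantum registers have total dimension at most $2^q$. We take $2^c,2^q,2^e$ to be integers. Throughout, we write
\begin{equation}\label{eq-Kd}
K=2^{c+q+\min\{q,e\}},\qquad d=\min\{m,2^{q+e}\}
\end{equation}
for the parameters of such a protocol.

\subsection{Compression of quantum states}

Our lower bounds use only the probability that Bob's output lies in the correct subspace,
\[
s=\frac1n\sum_x\Tr(P_x\widetilde\rho_x).
\]
We call $s$ the \emph{score}. Error at most $\delta$ implies $s\ge1-\delta$. The resources of a protocol constrain its outputs as follows.

\begin{lemma}\label{lem-form}
For every $(c,q,e)$-protocol there are finitely many operators $\sigma_a\ge0$ on $\C^m$, of rank at most $d$ and with $\sum_a\Tr\sigma_a\le K$, such that each output can be written as $\widetilde\rho_x=\sum_a\omega_{xa}$ with $0\le\omega_{xa}\le\sigma_a$.
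\end{lemma}
\begin{proof}
The conclusion is preserved under mixtures, so assume that the shared state is pure. Let $\phi_B$ be Bob's marginal, and $\Pi$ the projection onto its support.

Fix the sequence $b$ of Bob's messages. Alice's later operations then commute with Bob's earlier ones, so we may apply all of hers first. This gives a state $\xi_{xb}=\sum_y\proj y\otimes\xi_{xby}$ on her classical messages, her quantum messages $M$, and Bob's share of the initial state. The output is $\sum_b\Psi_b(\xi_{xb})$, where the maps $\Psi_b$ are completely positive and independent of $x$, and their sum preserves the trace.

The marginal of $\xi_{xb}$ on Bob's share is $\phi_B$. The inequality $\xi\le|M|\,I_M\otimes\Tr_M\xi$, valid for $\xi\ge0$, therefore gives $\xi_{xby}\le2^qI_M\otimes\phi_B$. Since $\Tr\xi_{xby}\le1$, we also have $\xi_{xby}\le I_M\otimes\Pi$. Let $\Sigma$ be whichever of these two upper bounds has smaller trace. Its rank is at most $2^{q+e}$ and its trace is at most $2^{q+\min\{q,e\}}$.

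Let $A_{br}$ be Kraus operators of $\Psi_b$. For $a=(b,r,y)$, take $\sigma_a=A_{br}(\proj y\otimes\Sigma)A_{br}^*$ and $\omega_{xa}=A_{br}(\proj y\otimes\xi_{xby})A_{br}^*$. Then $\sum_a\Tr\sigma_a\le2^c\Tr\Sigma\le K$.
\end{proof}

\section{The main result}\label{sec-main}

\subsection{Two lemmas on isometries}

Let $m\ge2$ and $1\le d\le m$. Let $J$ be the largest integer with $2^J\le\min\{d,m/2\}$, so that $d<2^{J+2}$. Partition $[d]$ into blocks
\[
I_j=\{2^j,\dots,2^{j+1}-1\}\quad(0\le j<J),\qquad I_J=\{2^J,\dots,d\}.
\]
Block $j$ has at most $3\cdot2^j$ elements. It is preceded by $2^j-1<m/2$ elements. For a matrix $Y$ with $d$ columns, $Y_{[j]}$ denotes the submatrix with columns in $I_j$.

We first construct a net of isometries in which the early blocks take few values.

\begin{lemma}\label{lem-net}
For $\zeta\in(0,1]$ there is a finite set $\mathcal N$ of $m\times d$ isometries such that:
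\begin{enumerate}
\item for each $j$, the prefix $(O_{[0]},\dots,O_{[j]})$ takes at most $(3/\zeta)^{8m2^j}$ values as $O$ ranges over $\mathcal N$;
\item for each $m\times d$ isometry $O$ there is an $O'\in\mathcal N$ with $\norm{O_{[j]}-O'_{[j]}}_2\le11\zeta2^{j/2}$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build the set block by block. Given a prefix of blocks $0,\dots,j-1$, consider the $m\times|I_j|$ isometries whose range is orthogonal to it. Choose a $\zeta\sqrt{|I_j|}$-net of these with at most $(3/\zeta)^{2m|I_j|}$ elements, and extend the prefix by each element. The first property follows, since $|I_0|+\dots+|I_j|\le4\cdot2^j$.

For the second, we note that for isometries $A,A'$ of the same size there is a unitary $V$ with $VA=A'$ and $\norm{V-I}_2\le\sqrt3\norm{A-A'}_2$. To see this, complete them to unitary matrices $(A\ B)$ and $(A'\ B')$. By the polar decomposition we may arrange that $B^*B'\ge0$. Then
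\[
\norm{B-B'}_2^2=2\Tr(I-B^*B')\le2\Tr\big(I-(B^*B')^2\big)=2\norm{(A-A')^*B'}_2^2\le2\norm{A-A'}_2^2,
\]
so $V=A'A^*+B'B^*$ has the required properties.

Now start from $O$ and process $j=0,\dots,J$ in order. At step $j$, the earlier blocks of the current isometry form one of the chosen prefixes. Apply the observation in their orthogonal complement. It gives a unitary $V_j$ that fixes these blocks, moves block $j$ to a nearest net point, and has $\norm{V_j-I}_2\le3\zeta2^{j/2}$. Multiply the current isometry by $V_j$. The final isometry $O'$ lies in $\mathcal N$, and $O'_{[j]}=V_j\cdots V_0O_{[j]}$. Hence $\norm{O_{[j]}-O'_{[j]}}_2\le\sum_{i\le j}3\zeta2^{i/2}\le11\zeta2^{j/2}$.
\end{proof}

\begin{lemma}\label{lem-chain}
Let $U$ be the $Nm\times m$ matrix obtained by stacking $N$ independent Haar-random unitary matrices. Let $\nu$ be a seminorm on $Nm\times d$ matrices such that $\nu(Y)\le\varrho\norm Y_2$ and $\nu(YV)=\nu(Y)$ for all $Y$ and all unitary $V$. For each $\eta\in(0,1]$, with probability at least $1-\exp(-10m)$,
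\[
\max_{\norm X_2=1}\nu(UX)\ \le\ (1+\eta)\max_{\norm X_2=1}\E\nu(UX)+C\varrho\sqrt{\ln(2/\eta)},
\]
where $X$ ranges over $m\times d$ matrices.
\end{lemma}
\begin{proof}
Rescale so that $\varrho=1$, and put $\zeta=\eta/34$.

\emph{Reduction to a net.} By the singular value decomposition and the invariance of $\nu$, it suffices to consider $X=O\Lambda$. Here $O$ is an isometry, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\norm\Lambda_2=1$. Write $a_j=\lambda_{2^j}$ for the largest entry in block $j$. For $j\ge1$ we have $2^{j-1}a_j^2\le\sum_{2^{j-1}<i\le2^j}\lambda_i^2$, and so
\begin{equation}\label{eq-dyadic}
\sum_j2^ja_j^2\le2.
\end{equation}
Let $\mathcal L$ be a $\zeta$-net of these diagonal matrices, of size at most $(3/\zeta)^m$. By Lemma~\ref{lem-net} and Eq.~\eqref{eq-dyadic}, each $O\Lambda$ is within Frobenius distance $(11\sqrt2+1)\zeta\le\eta/2$ of some $O'\Lambda'$ with $O'\in\mathcal N$ and $\Lambda'\in\mathcal L$. As $X\mapsto\nu(UX)$ is a seminorm and $(1-\eta/2)^{-1}\le1+\eta$,
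\begin{equation}\label{eq-net}
\max_{\norm X_2=1}\nu(UX)\le(1+\eta)\max_{O\in\mathcal N,\ \Lambda\in\mathcal L}\nu(UO\Lambda).
\end{equation}

\emph{Splitting the dual ball.} We have $\nu(Y)=\max_{W\in\mathcal W}\re\langle W,Y\rangle$ for a compact set $\mathcal W$ that contains $0$ and lies in the Frobenius unit ball. Call $w\in(0,\infty)^{J+1}$ a \emph{profile} if each $(J+1)w_j^2$ is an integer and $\sum_jw_j^2\le2$. There are $\binom{2J+2}{J+1}\le4^m$ profiles. Let $\mathcal W_w$ consist of the $W\in\mathcal W$ with $\norm{W_{[j]}}_2\le w_j$ for all $j$. Rounding up shows that these sets cover $\mathcal W$.

Fix $\Lambda\in\mathcal L$ and a profile $w$, and define
\[
g(Y)=\max_{W\in\mathcal W_w}\re\langle W,Y\Lambda\rangle\ \le\ \nu(Y\Lambda),\qquad \kappa_j=\sum_{i\ge j}w_ia_i .
\]
If $Y$ and $Y'$ agree on the blocks before $j$, then $|g(Y)-g(Y')|\le\kappa_j\norm{Y-Y'}_2$.

\emph{Exposing the blocks.} For a fixed $O$, the matrix $Y=UO$ is a stack of $N$ independent uniformly random isometries. Let $g_j(Y)$ be the average of $g$ over uniformly random completions of the blocks $Y_{[0]},\dots,Y_{[j]}$ to such a stack. Thus $g_{-1}=\E g$ and $g_J=g$.

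Condition on the blocks before $j$. The $i$th isometry is then distributed as the first $d$ columns of $V_i(I\oplus S_i)$. Here $V_i$ is a fixed unitary matrix, and the $S_i$ are independent Haar-random unitary matrices of dimension $m-2^j+1>m/2$. As a function of the $S_i$, $g$ is $\kappa_j$-Lipschitz and has mean $g_{j-1}$. Jensen's inequality and Proposition~\ref{prop-conc} give
\[
\E\exp\big(\theta(g_j-g_{j-1})\big)\le\E\exp\big(\theta(g-g_{j-1})\big)\le\exp(6\theta^2\kappa_j^2/m).
\]
Therefore, with $h=10\ln(3/\zeta)+11$,
\begin{equation}\label{eq-incr}
\Pr\Big[(g_j-g_{j-1})(UO)>\kappa_j\sqrt{24h2^j}\Big]\le\exp(-hm2^j).
\end{equation}

\emph{The union bound.} The event in Eq.~\eqref{eq-incr} depends on $O$ only through its blocks $0,\dots,j$. The number of choices of this prefix, $\Lambda$, and $w$ is at most $(3/\zeta)^{10m2^j}$. So, except with probability $\sum_j\exp(-11m2^j)\le\exp(-10m)$, none of the events occurs for any $j$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq-dyadic},
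\[
\sum_j2^{j/2}\kappa_j\le\frac1{1-2^{-1/2}}\sum_iw_i\,2^{i/2}a_i\le\frac2{1-2^{-1/2}}<7 .
\]
Summing the increments gives $g(UO)\le\E\nu(UO\Lambda)+7\sqrt{24h}$ for all $O\in\mathcal N$, $\Lambda\in\mathcal L$, and $w$. Maximize over $w$ and apply Eq.~\eqref{eq-net}.
\end{proof}

\subsection{The ensemble and its compressibility}

The following inequality implies all our lower bounds for finite ensembles.

\begin{theorem}\label{thm-score}
Choose the $U_i$ in Eq.~\eqref{eq-ens} independently from the Haar measure. With probability at least $1-\exp(-m)$, the following holds for all $c,q,e$ and all $\eta\in(0,1]$. Every $(c,q,e)$-protocol has score satisfying
\begin{equation}\label{eq-score}
\sqrt s\ \le\ (1+\eta)\mu(d)+\frac C\eta\sqrt{\frac Kn+\frac{\ln(2K)}m},
\end{equation}
where $K$ and $d$ are as in Eq.~\eqref{eq-Kd}.
\end{theorem}
\begin{proof}
Fix $d\in[m]$ and $L\ge1$. Call a family $(T_x)$ of $d\times d$ matrices \emph{admissible} if $0\le T_x\le LI$ and $\frac1n\sum_xT_x\le I$. For a stack $Y$ of $m\times d$ matrices $Y_1,\dots,Y_{n/k}$, define
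\[
\nu(Y)=\max_{(T_x)\text{ admissible}}\Big(\frac1n\sum_{i,j}\norm{D_jY_iT_{ij}^{1/2}}_2^2\Big)^{1/2}.
\]
This is a seminorm. It is invariant under right multiplication by unitary matrices, because conjugation preserves admissibility. Since $\sum_jD_j=I$, we have $\nu(Y)\le\sqrt{L/n}\,\norm Y_2$. Also,
\begin{equation}\label{eq-nu}
\nu(UX)^2=\max_{(T_x)\text{ admissible}}\frac1n\sum_x\Tr(P_xXT_xX^*).
\end{equation}

We first bound $\E\nu(UX)$ for a fixed $X$ with $\norm X_2=1$. Let $\Pi$ be a projection of rank $d$ with $\Pi X=X$, and let $z_x=\norm{P_x\Pi}$. For an admissible family, the numbers $t_x=\Tr XT_xX^*$ lie in $[0,L]$ and have average at most one. Moreover $\Tr(P_xXT_xX^*)\le z_x^2t_x$. So for $u\ge0$, the triangle inequality gives
\[
\nu(UX)\le\mu(d)+u+\Big(\frac Ln\sum_x\big(z_x-\mu(d)-u\big)_+^2\Big)^{1/2}.
\]
Each $z_x$ is $1$-Lipschitz with mean $\mu(d)$. Integrating its tail bound gives
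\[
\E\big(z_x-\mu(d)-u\big)_+^2\le\frac{12}m\exp(-mu^2/12).
\]
With $u=\sqrt{12\ln L/m}$, we obtain $\E\nu(UX)\le\mu(d)+C\sqrt{\ln(2L)/m}$.

Apply Lemma~\ref{lem-chain} for all $d\in[m]$, $L\in\{2,4,\dots,2^{2m}\}$, and $\eta'\in\{2^{-1},\dots,2^{-m}\}$. Except with probability $2m^3\exp(-10m)\le\exp(-m)$, we have for all these values
\begin{equation}\label{eq-uniform}
\max_{\norm X_2=1}\nu(UX)\le(1+\eta')\mu(d)+C\sqrt{\frac{\ln(2L)}m}+C\sqrt{\frac{L\ln(2/\eta')}n}.
\end{equation}
Fix an ensemble with this property.

Now take a protocol and $\eta\in(0,1]$. Let $\eta'$ be the power of two in $(\eta/4,\eta/2]$. If $K>2^m$ or $\eta'<2^{-m}$, the right side of Eq.~\eqref{eq-score} exceeds one for a suitable $C$. Otherwise let $L$ be the power of two in $[K/\eta',2K/\eta')$, so that Eq.~\eqref{eq-uniform} applies. With the operators of Lemma~\ref{lem-form}, put
\[
\sigma_a'=\frac1n\sum_x\omega_{xa}+\frac{\sigma_a}L .
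\]
This operator has the same support as $\sigma_a$, so $\sigma_a'=X_aX_a^*$ for an $m\times d$ matrix $X_a$. Furthermore, $\sum_a\norm{X_a}_2^2\le1+K/L\le1+\eta'$.

Let $T_{xa}=X_a^+\omega_{xa}(X_a^+)^*$, where $X_a^+$ is the pseudo-inverse. Then $\omega_{xa}=X_aT_{xa}X_a^*$. The family $(T_{xa})_x$ is admissible, because $\omega_{xa}\le L\sigma_a'$ and $\frac1n\sum_x\omega_{xa}\le\sigma_a'$. By Eq.~\eqref{eq-nu},
\[
s\le\sum_a\nu(UX_a)^2\le(1+\eta')\max_{\norm X_2=1}\nu(UX)^2 .
\]
Substitute Eq.~\eqref{eq-uniform}, and use $(1+\eta')^{3/2}\le1+\eta$ and $L\le8K/\eta$. This gives Eq.~\eqref{eq-score}.
\end{proof}

\subsection{Application to entanglement cost}

In this subsection the ensemble is one that satisfies Theorem~\ref{thm-score}. Since $\ln(2K)\le1+c+q+e\le c+2^{q+e}$, Proposition~\ref{prop-mu} turns Eq.~\eqref{eq-score} into
\begin{equation}\label{eq-simple}
\sqrt s\ \le\ \frac{1+\eta}{\sqrt k}+\frac C\eta\sqrt{\frac Kn+\frac{2^{q+e}}m+\frac cm}.
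\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i) and (ii)]
The average state is $I/m$ and each $\rho_x$ has entropy $\log(m/k)$, so the mutual information is $\log k$. The max-information is at least the mutual information. It is at most $\log k$ because $\rho_x\le kI/m$.

For (ii), we have $s\ge1-\delta\ge3/(2k)$, and thus $1.1/\sqrt k\le0.9\sqrt s$. Taking $\eta=0.1$ in Eq.~\eqref{eq-simple} yields
\[
1-\delta\le s\le C\Big(\frac Kn+\frac{2^{q+e}}m+\frac cm\Big).
\]
One of the three terms is therefore at least $(1-\delta)/(3C)$. This gives (a), the first inequality in (b), or (c). The second inequality in (b) always holds, since by Lemma~\ref{lem-form},
\[
s\le\frac1n\sum_{x,a}\Tr(P_x\sigma_a)\le\frac Kk\le\frac{2^{c+2q}}k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-main}]
When $c=0$, alternative (c) is impossible, and each of (a) and (b) implies $q+e\ge\log\min\{m,n\}-t$.

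There are two matching protocols without entanglement. In the first, Alice sends the label whenever it belongs to a fixed set of $\lceil(1-\delta)n\rceil$ labels, and an arbitrary label from that set otherwise. In the second, fix a projection $\Pi$ of rank $r=\lceil2(1-\delta)m\rceil$. (If $r\ge m$, she sends the state itself.) She sends $\Pi\rho_x\Pi/f_x$, where $f_x=\Tr\Pi\rho_x$, or any state in the range of $\Pi$ if $f_x=0$. The fidelity with $\rho_x$ is at least $\sqrt{f_x}$, so the error on input $x$ is at most $\sqrt{1-f_x}\le1-f_x/2$. The average of $f_x$ is $r/m$, so the error is at most $\delta$.

For the second part, let $t$ be as in Theorem~\ref{thm-main}(ii) with $\delta=1/4$, and take $n=2^{b+\lceil t\rceil+1}$. Then (a) fails, and (c) fails once $m>2^tb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}(i)]
The function $\lambda_+$ is strictly increasing on $(0,1-1/k)$. The subtraction formula for the sine shows that $\alpha$ lies in this interval and $\lambda_+(\alpha)=1-\delta$. Suppose that $2^{q+e}\le\beta m$ along a subsequence, for some $\beta<\alpha$. Then $\ln(2K)=o(m)$ and $K=o(n)$. Theorem~\ref{thm-score} and Proposition~\ref{prop-jacobi} give $1-\delta\le(1+\eta)^2\lambda_+(\beta)$ for every $\eta\in(0,1]$, which is a contradiction.

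For the last sentence of Theorem~\ref{thm-exact}, note that $c=0$ and $q+e\le\log m$ imply $K\le m$. So part (i) applies whenever $n/m\to\infty$.
\end{proof}

The same inequality constrains the whole Schmidt spectrum. Consider a protocol with $q=0$ and error at most $\delta$, whose pure shared state $\ket\phi$ has squared Schmidt coefficients $p_1\ge p_2\ge\cdots$. Its score is $\norm{H\ket\phi}^2$ for a contraction $H$ determined by the operations of the protocol. Split $\ket\phi$ after its $r$th Schmidt term, and apply Eq.~\eqref{eq-simple} to the first part. The triangle inequality gives
\[
\Big(\sum_{i>r}p_i\Big)^{1/2}\ge\sqrt{1-\delta}-\frac{1+\eta}{\sqrt k}-\frac C\eta\sqrt{\frac{2^c}n+\frac{r+c}m}.
\]
Each $p_i$ in this sum is at most $1/r$. This is an analogue, for finite ensembles, of the min-entropy bound in Ref.~\cite{KL}.

\subsection{Application to mixed shared states}

We now turn to the continuous ensemble, assuming as usual that Alice's operation depends measurably on $P$. The role of the rank is taken by a bound on a partial trace.

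\begin{lemma}\label{lem-moment}
Let $B$ have dimension $m$, and let $P$ be a uniformly random projection of rank $\ell$ on $B$. Let $\omega_P$ and $\sigma$ be states on $BR$ with $\omega_P\le2^c\sigma$ for all $P$. Suppose that $0\le Q\le I$ and $\Tr_BQ\le dI_R$ for a real number $d\ge1$. Then for every integer $t\ge1$,
\[
\E\Tr\big(Q^{1/2}(P\otimes I)Q^{1/2}\omega_P\big)\le2^{c/t}\,\frac{\ell+td}m .
\]
\end{lemma}
\begin{proof}
Let $G$ be an $\ell\times m$ matrix of independent standard complex Gaussian variables, and realize $P$ as the projection onto the support of $G^*G$. Unitary invariance gives $\E[G^*G\mid P]=mP$. Put $H=Q^{1/2}(G^*G\otimes I)Q^{1/2}$. By Jensen's inequality, $m$ times the quantity to be bounded is
\[
\E\Tr(H\omega_P)\le\big(\E\Tr(H^t\omega_P)\big)^{1/t}\le\big(2^c\norm{\E H^t}\big)^{1/t}.
\]

We estimate the moment as in Refs.~\cite{HT,Buc}. For $b\in[m]$ let $A_b=(\bra b\otimes I)Q^{1/2}$. Then $\sum_bA_b^*A_b=Q\le I$ and $\sum_bA_bA_b^*=\Tr_BQ\le dI$. Wick's formula gives
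\[
\E H^t=\sum_{\pi\in S_t}\ell^{\,\mathrm{cyc}(\pi)}\sum_{b_1,\dots,b_t}A_{b_1}^*A_{b_{\pi(1)}}\cdots A_{b_t}^*A_{b_{\pi(t)}},
\]
where $\mathrm{cyc}(\pi)$ is the number of cycles of $\pi$.

Each index occurs twice in the inner sum. Give it an auxiliary register $\C^m$. Replace its right occurrence by the column operator $\sum_b\ket b\otimes(\cdot)$, and its left occurrence by the row operator $\sum_b\bra b\otimes(\cdot)$. The inner sum is the product of these $2t$ operators, tensored with identities. The two norms belonging to an index multiply to at most $1$ if $A^*$ stands to the left of $A$, and to at most $d$ otherwise. The latter happens once for each $j$ with $\pi(j)>j$. There are at most $t-\mathrm{cyc}(\pi)$ such $j$, since the largest element of a cycle is not among them. Hence
\[
\norm{\E H^t}\le\sum_{\pi}\ell^{\,\mathrm{cyc}(\pi)}d^{\,t-\mathrm{cyc}(\pi)}=\prod_{j=0}^{t-1}(\ell+jd)\le(\ell+td)^t.\qedhere
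\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mixed}(i)]
Purify $\phi$ with a reference register. Implement both parties' operations as isometries, with each party retaining a copy of the message. Let $B$ be the output register, and let $R$ consist of the reference and Bob's other registers. Write $\omega_P$ for the final state of $BR$ on input $P$.

Before Bob's isometry, the state of the message, his share, and the reference is block diagonal in the message. Each block is at most the initial state of his share and the reference. Hence $\omega_P\le2^c\sigma$ for a state $\sigma$ independent of $P$.

By Carath\'eodory's theorem, $\omega=\E\omega_P$ is a mixture of finitely many $\omega_P$. Let Alice run the protocol on the corresponding superposition of inputs. She then holds a purification of $\omega$. The register $R$ contains a copy of the message and is never used again, so classical communication suffices for this step.

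Set
\[
t=\lceil64c/\gamma^2\rceil,\qquad d=\frac{\gamma^2m}{64t},\qquad r=\big\lfloor\log\big((\gamma/2)^4d\big)\big\rfloor .
\]
Then $r\ge\log\frac mc-8\log\frac1\gamma-O(1)$. There is nothing to prove if $r\le0$, so assume $r\ge1$, and hence $d\ge1$. The bound in Lemma~\ref{lem-moment} is now at most $1/k+3\gamma^2/64\le(k^{-1/2}+\gamma/4)^2$.

Take any $Q$ as in that lemma. Write $P=PQ^{1/2}+P(I-Q^{1/2})$, and note that $(I-Q^{1/2})^2\le I-Q$. The triangle inequality for the seminorm $(\E\Tr X_P^*X_P\omega_P)^{1/2}$ gives
\[
\sqrt{1-\delta}\le k^{-1/2}+\gamma/4+\sqrt{1-\Tr Q\omega}.
\]
With $f=(\sqrt{1-\delta}-k^{-1/2})^2$, it follows that $\Tr Q\omega\le p:=\min\{1,1-f+\gamma/2\}$.

Maximizing $\Tr Q\omega$ over these $Q$ is a strictly feasible semidefinite program. By duality there are operators $\Delta\ge0$ on $BR$ and $Z\ge0$ on $R$ with
\[
\omega\le I\otimes Z+\Delta,\qquad\Tr\Delta+d\Tr Z\le p.
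\]
We remove $\Delta$ by the method of Datta and Renner~\cite{DR}. Put $A=I\otimes Z$ and $\Gamma=A^{1/2}(A+\Delta)^{-1/2}$, with the inverse taken on the support. Then $\Gamma$ is a contraction, and $\widetilde\omega=\Gamma\omega\Gamma^*\le A$. By Uhlmann's theorem,
\[
1-\rF(\omega,\widetilde\omega)\le\Tr\Big[\Big(I-\frac{\Gamma+\Gamma^*}2\Big)\omega\Big]
\le\Tr(A+\Delta)-\Tr\big[A^{1/2}(A+\Delta)^{1/2}\big]\le\Tr\Delta\le p.
\]

Embed $B$ in registers $B_1B_2$ with $|B_1|=2^r$, and apply Proposition~\ref{prop-dec} to $\widetilde\omega$. As $\Tr Z\le1/d$, the operator $\mathcal T(\widetilde\omega)$ is within $(\gamma/2)^2$ in trace norm of $2^{-r}I_{B_1}\otimes\theta$, for a subnormalized state $\theta$ on $B_2R$. Monotonicity of the fidelity and the inequality $\norm{\sqrt X-\sqrt Y}_2^2\le\norm{X-Y}_1$ give
\[
\rF\big(\mathcal T(\omega),2^{-r}I_{B_1}\otimes\theta\big)\ge1-p-\gamma/2\ge f-\gamma .
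\]
This remains true when $\theta$ is replaced by a normalized state that dominates it.

Bob applies $\mathcal T$ and sends the measurement outcome to Alice. With this copy of the outcome she holds a purification of $\mathcal T(\omega)$. By Uhlmann's theorem she can locally produce a register whose joint state with $B_1$ has fidelity at least $f-\gamma$ with $r$ EPR pairs.
\end{proof}

\section{Concluding remarks}

For random ensembles at fixed error, the number of states matters only through the cost of sending the label. Once the resources fall short of that cost by a sufficiently large constant, a finite ensemble is as expensive as the continuous one, up to constants.

Several questions remain. Our finite ensembles are not explicit. The constant $\alpha$ is attained with shared randomness, and we do not know the optimal constant without it. Theorem~\ref{thm-mixed} is proved for the continuous ensemble, and it would be interesting to know how many states it requires. Finally, our bounds concern the preparation of states. They do not by themselves bound the entanglement needed to compute a Boolean function.

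\appendix
\section{Proofs of the upper bounds}\label{sec-app}

We use the following consequence of Uhlmann's theorem and the Fuchs--van de Graaf inequalities. If $\norm{\sigma-\sigma'}_1\le\epsilon$, the holder of a purification of $\sigma$ can turn it into any given purification of $\sigma'$ with error at most $\sqrt\epsilon$. The next lemma is the standard state-splitting protocol~\cite{ADHW,BCR}.

\begin{lemma}\label{lem-split}
Let $(\varsigma_x)$ be a finite ensemble on registers $ME$ with $\Tr\varsigma_x^2\le p$ for all $x$. It can be compressed with error at most $(p|E|/|M|)^{1/4}$ by sending $M$ and using a maximally entangled state of Schmidt rank $|E|$.
\end{lemma}
\begin{proof}
For a Haar-random $V$ on $ME$, the second-moment formula gives $\E\Tr(\Tr_MV\varsigma_xV^*)^2\le1/|E|+p/|M|$. By the Cauchy--Schwarz inequality,
\[
\E\norm{\Tr_MV\varsigma_xV^*-I/|E|}_1\le\sqrt{p|E|/|M|}.
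\]
Fix a $V$ for which this bound holds on average over $x$. Bob's half of the entangled state serves as $E$. Alice locally turns the shared state into an approximate purification of $V\varsigma_xV^*$ and sends $M$. Bob applies $V^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
Round $c,q,e$ down to integers. The constant $C$ absorbs the loss.

In case (a), superdense coding lets Alice send $c+q+\min\{q,e\}\ge\log n$ bits, so she sends the label. In case (c), she samples an eigenvector of $\rho_x$ according to its eigenvalues and names the nearest point in a $\delta$-net of the unit sphere. This takes at most $\lceil2m\log(3/\delta)\rceil$ bits.

In case (b), embed $\C^m$ in $b=\lceil\log m\rceil$ qubits, and put $q_0=\min\{b,\lceil\frac12\log(2k)+2\log\frac1\delta\rceil\}$. For large $C$ we have $q+e\ge b$ and $c+2q\ge2q_0$. Lemma~\ref{lem-split} with $p=k/m$ gives error at most $\delta$ using $q_0$ qubits and $b-q_0$ EPR pairs. (If $q_0=b$, Alice sends the state itself.) If $q\ge q_0$, she uses the spare qubits to supply any missing EPR pairs. If $q<q_0$, she teleports $q_0-q$ of the message qubits. This takes $2(q_0-q)\le c$ bits and brings the number of EPR pairs to $b-q\le e$.
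\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}(ii)]
Choose $\beta$ with $\alpha<\beta<\min\{\alpha',1-1/k\}$, and $s'$ with $1-\delta<s'<\lambda_+(\beta)$. Let $\Pi$ be a uniformly random projection of rank $r=\lfloor\beta m\rfloor$. By Proposition~\ref{prop-jacobi}, there is a constant $\kappa\in(0,\beta)$ such that for each $x$, with probability $1-o(1)$, the operator $\Pi P_x\Pi$ has at least $\kappa m$ eigenvalues above $s'$. In that event, let $\varsigma_x(\Pi)$ be completely mixed on the span of the corresponding eigenvectors. Otherwise let $\varsigma_x(\Pi)=\Pi/r$. In both cases the state is supported in the range of $\Pi$, and $\Tr\varsigma_x(\Pi)^2\le1/(\kappa m)$ for large $m$.

The mean $\E\varsigma_x(\Pi)$ commutes with every unitary operator that commutes with $P_x$. It is therefore a mixture of $\rho_x$ and the completely mixed state on the kernel of $P_x$. The weight of $\rho_x$ is $\E\Tr P_x\varsigma_x(\Pi)\ge s'-o(1)$. By Carath\'eodory's theorem, a finitely supported distribution of $\Pi$ gives the same means for all $x$.

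The parties draw $\Pi$ from this distribution using shared randomness. They embed its range in $ME$, where $|E|=\lceil r/|M|\rceil$, and apply Lemma~\ref{lem-split} to the states $\varsigma_x(\Pi)$. For constant $|M|$ and large $m$, we have $|M||E|\le\min\{\alpha',1\}m$. The total error is at most $1-s'+o(1)+(\kappa|M|^2)^{-1/4}$. This is less than $\delta$ when $|M|$ is a sufficiently large constant and $m$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mixed}(ii)]
Let $\mathcal S$ be the symmetric subspace of $(\C^m)^{\otimes N}$, and $d_N=\binom{m+N-1}N$ its dimension. Integrals below are over uniformly random unit vectors $v\in\C^m$. Since $\int\proj v^{\otimes N}\,dv=I_{\mathcal S}/d_N$, the vector
\[
\ket\Phi=\sqrt{d_N}\int\ket{\bar v}^{\otimes N}\ket v^{\otimes N}\,dv
\]
is maximally entangled on $\mathcal S\otimes\mathcal S$. Give the first half to Alice and one tensor factor of the second half to Bob. Discard the other $N-1$ factors, and call the resulting state $\phi$.

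We first describe the protocol. Let $\varsigma_P$ be completely mixed on the symmetric subspace of $N$ copies of the range of $P$. Each of its single-factor marginals is $P/\ell$, and
\[
d_N\Tr\varsigma_P^2=\prod_{j=0}^{N-1}\frac{m+j}{\ell+j}\le k^N.
\]
Take independent Haar-random $V_y$ for $y\in[2^c]$, and put $\varsigma_{P,y}=V_y^{\otimes N}\varsigma_P(V_y^*)^{\otimes N}$. By Schur's lemma, each of these has mean $I_{\mathcal S}/d_N$. Independence and the Cauchy--Schwarz inequality give
\[
\E\Big\|2^{-c}\sum_y\varsigma_{P,y}-\frac{I_{\mathcal S}}{d_N}\Big\|_1\le\sqrt{k^N2^{-c}}\le\delta^2 .
\]
Fix the $V_y$ so that this holds on average over $P$. Acting on her half, Alice turns $\ket\Phi$ into $2^{-c/2}\sum_y\ket y\ket{\psi_{P,y}}$ with average error at most $\delta$, where $\ket{\psi_{P,y}}$ purifies $\varsigma_{P,y}$. She measures $y$ and sends it. Bob applies $V_y^*$ to his factor. The protocol has error at most $\delta$ and does not touch the discarded factors.

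It remains to bound what can be distilled. Let $\chi$ be any vector on Alice's and Bob's registers, and put $h(v)=\bra\chi\big(\ket{\bar v}^{\otimes N}\ket v\big)$. Every unit vector $u$ satisfies $\int|\langle u|v^{\otimes(N-1)}\rangle|^2\,dv\le1/d_{N-1}$. So, by the Cauchy--Schwarz inequality,
\[
\bra\chi\phi\ket\chi=d_N\Big\|\int h(v)\ket v^{\otimes(N-1)}\,dv\Big\|^2\le\frac{d_N}{d_{N-1}}\int|h(v)|^2\,dv .
\]
As $d_N/d_{N-1}\le1+m/N$, this says that $\phi\le(1+m/N)\phi'$ for the separable state $\phi'=\int\proj{\bar v}^{\otimes N}\otimes\proj v\,dv$. An LOCC channel preserves both this inequality and separability. A separable state has squared fidelity at most $2^{-r}$ with $r$ EPR pairs, and the claim follows.
\end{proof}

\end{document}
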